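# When Can a Compact Support Move? Sharp Thresholds for Dynamical and Tapered Wendland Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the support radius of a Generalized Wendland covariance function can vary with the temporal lag. With smoothness $\kappa$ and shape $\mu$, a fixed support is admissible in $\mathbb R^d$ when $\mu\ge (d+1)/2+\kappa$. Allowing arbitrary continuous amplitudes and radii, we prove that a moving support with $k\ge0$ mean square time derivatives exists if and only if $\mu>d/2+1+\kappa+2k$. In particular, the supports of Wendland's functions of minimal degree cannot move.

For the dynamical Generalized Wendland family and its tapered version, we find the exact set of shapes that are valid for some temporal decay exponent. Tapering enlarges this set. It also yields time-differentiable models from kernels that are never valid without a taper. For $d\le3$, we determine exactly when these new models are compatible with their separable counterparts.

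*Keywords: Dynamical support; Equivalence of Gaussian measures; Generalized Wendland family; Oscillatory integrals; Positive definiteness; Tapering.*

## 1 Introduction

This paper studies space-time kernels that are a Generalized Wendland function of the spatial lag, with an amplitude and a radius depending on the temporal lag. Faouzi, Furrer and Porcu (2023) compare two families of this kind: the dynamical family $\mathcal{DGW}$ and its temporal tapering $\mathcal{DGW}_{\rm Tap}$. Both are used with a shape parameter $\mu$ well above what a purely spatial model needs. We ask how much of this excess is forced by the motion of the support, and whether tapering changes the answer.

There are three reasons to ask.

1. At a fixed radius, a larger $\mu$ shortens the effective range. The smallest admissible $\mu$ therefore limits the sparsity attainable at a given effective range.
2. Faouzi et al. (2023) leave the improvement of temporal differentiability open. One first needs to know whether a moving support permits differentiability at all.
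3. Tapering is normally justified by multiplying two covariance functions. That argument cannot detect a valid product with an invalid factor.

### 1.1 Context and challenges

Zastavnyi and Porcu (2011) give necessary conditions for using a compactly supported generator in the class of Gneiting (2002b), where the amplitude is a prescribed power of the radius. Porcu, Bevilacqua and Genton (2020) introduce the $\mathcal{DGW}$ family. When the reciprocal of the radius is increasing and concave, they prove validity for $\mu\ge(d+5)/2+\kappa$, with an explicit bound on the decay exponent. They treat smoother radii at the price of a larger $\mu$. Their paper also refers to necessary and sufficient conditions in an online supplement, which we have not consulted.

Following that work, Faouzi et al. (2023) require
$$
\mu>(d+5)/2+\kappa+\varsigma^*, \tag{1.1}
$$
where $\varsigma^*>0$ is a tabulated constant. Further statistical work on dynamical supports appears in Faouzi, Porcu and Bevilacqua (2025). We know of no sharp threshold for $\mu$ in these families, and of no lower bound on $\mu$, beyond the spatial one, that applies to arbitrary amplitudes and radii.

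The difficulty lies at the edge of the support. The edge contributes an oscillating term to the spatial spectrum, and its motion carries that term to high temporal frequencies, where the rest of the spectrum is small. For a smooth radius, this can be studied by stationary phase. A radius that is only continuous needs a different argument.

### 1.2 Contribution

We prove a lower bound on $\mu$ for every continuous amplitude and radius, and we attain it with kernels that have compact support in space-time. We then find the exact thresholds for $\mathcal{DGW}$ and $\mathcal{DGW}_{\rm Tap}$, endpoints included. Finally, we obtain a necessary and sufficient condition for compatibility of the new kernels with separable ones.

Section 2 fixes notation, Section 3 describes the families, and Section 4 states the theorems. Appendix A lists the classical tools, Appendix B contains the technical results, and Appendix C contains the proofs.

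## 2 Background material

### 2.1 Space-time covariance functions

A continuous function $K(r,t)$, even in $t$, is *valid* if $(x,t)\mapsto K(\|x\|,t)$ is positive definite on $\mathbb R^d\times\mathbb R$. Let $F$ be the spectral measure of its temporal margin $K(0,\cdot)$. The associated field is $k$ times mean square differentiable in time exactly when $\int\tau^{2k}\,dF(\tau)<\infty$. For $\alpha>0$, we say that $K$ has *temporal smoothness at least $\alpha$* if
$$
F(\{|\tau|>s\})=O(s^{-\alpha}),\qquad s\to\infty .
$$
A Matérn margin of index $\alpha/2$ has this property. Two valid kernels are *compatible* on $\mathcal D\times\mathcal T$ if they induce equivalent centered Gaussian measures there.

We write $\langle s\rangle=1+|s|$. On $\mathbb R^n$ we use $\widehat u(\omega)=(2\pi)^{-n}\int e^{-i\omega\cdot y}u(y)\,dy$, so that $\widehat{uv}=\widehat u*\widehat v$. The positive constants $c$ and $C$ may change from line to line, and $\asymp$ denotes two-sided bounds.

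### 2.2 Spatial and temporal margins

For $\kappa\ge0$ and $\mu>0$, the Generalized Wendland function with unit radius is
$$
\varphi(r)=\mathcal{GW}(r;1,\mu,\kappa)=\frac1{B(2\kappa+1,\mu)}\int_r^1(u^2-r^2)^\kappa(1-u)^{\mu-1}\,du,\qquad 0\le r<1,
$$
with $\varphi(r)=0$ for $r\ge1$. It is smooth on $(0,1)$, where $\varphi'<0$. The substitution $u=r+(1-r)v$ shows that, near $r=1$, it equals $(1-r)_+^{\mu+\kappa}$ times a smooth positive function. Put
$$
\eta=\frac{d+1}2+\kappa,\qquad m=\mu-\eta .
$$
Then $\varphi$ is positive definite in $\mathbb R^d$ if and only if $m\ge0$ (Gneiting, 2002a; Bevilacqua et al., 2019). All our thresholds are stated in terms of the excess $m$.

A *taper of order $\alpha>0$* is an even continuous function $\Theta$, supported in $[-1,1]$ and smooth on $(0,1)$, such that $\Theta(0)=1$ and
$$
\widehat\Theta(\tau)\asymp\langle\tau\rangle^{-1-\alpha},\qquad |\widehat\Theta'(\tau)|\le C\langle\tau\rangle^{-2-\alpha}. \tag{2.1}
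$$
By Lemma B.1 with $d=1$, the function $\mathcal{GW}(|t|;1,\mu_T,\kappa_T)$ is a taper of order $2\kappa_T+1$ when $\mu_T\ge\kappa_T+2$. In particular, $\Theta_0(t)=(1-|t|)_+^4$ has order one. A taper of any order $\alpha$ is obtained by multiplying the Matérn correlation $\mathcal M_{\alpha/2}$ by a smooth correlation function supported in $[-1,1]$.

## 3 The $\mathcal{DGW}$, $\mathcal{DGW}_{\rm Tap}$ and $\mathcal{DGW}_\Theta$ families

Validity does not depend on the variance or on the units of space and time, so we normalize these. A *dynamical Wendland kernel* is a function
$$
K(r,t)=a(t)\,\varphi\bigl(r/\psi(t)\bigr). \tag{3.1}
$$
Here $a$ is real, even and continuous, $\psi$ is even, positive and continuous on $\{a\ne0\}$, and $a(0)=\psi(0)=1$. We set $K=0$ where $a=0$. The support *moves* if $\psi$ is nonconstant on some interval where $a$ has no zero.

We consider three subfamilies, all with moving support.

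*1. The dynamical model.* For $0<\delta\le2$ and $\gamma>0$,
$$
\mathcal{DGW}(r,t)=\psi(t)^\gamma\varphi\bigl(r/\psi(t)\bigr),\qquad \psi(t)=(1+|t|^\delta)^{-1}. \tag{3.2}
$$

*2. The tapered model* of Faouzi et al. (2023),
$$
\mathcal{DGW}_{\rm Tap}(r,t)=\Theta_0(t)\,\mathcal{DGW}(r,t).
$$

*3. The tapered model with a smooth radius.* Let $\psi$ be even, positive and smooth on a neighborhood of $[-1,1]$, with $\psi(0)=1$ and $\psi''\neq0$ throughout. For a taper $\Theta$, a real $\gamma$ and $L\ge1$, set
$$
\mathcal{DGW}_\Theta(r,t)=\Theta(Lt)\,\psi(t)^\gamma\varphi\bigl(r/\psi(t)\bigr). \tag{3.3}
$$
The choice $\psi(t)=(1+t^2/4)^{-1}$ gives a tapering of (3.2) with $\delta=2$, in a different unit of time. The choice $\psi(t)=1+t^2$ gives an expanding support.

## 4 Validity and compatibility theorems

The first result concerns the whole class (3.1).

**Theorem 4.1.** *Let $d\ge1$ and $\kappa\ge0$.*

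1. *Let $k\ge0$ be an integer. There is a valid kernel (3.1) with moving support and $k$ mean square time derivatives if and only if $m>2k+\frac12$.*
2. *Let $\alpha>0$. There is a valid kernel (3.1) with moving support and temporal smoothness at least $\alpha$ if and only if $m\ge\alpha+\frac12$.*

For $k=0$, the condition says that $\mu$ must strictly exceed the threshold for positive definiteness in $\mathbb R^{d+1}$. The minimal-degree functions of Wendland (1995) have $\mu=\lfloor d/2\rfloor+\kappa+1$, so their supports cannot move in dimension $d$. In the plane, $(1-r)_+^2$ and $(1-r)_+^4(1+4r)$ lie exactly at the excluded endpoint.

The existence statements follow from the next theorem.

**Theorem 4.2.** *Let $\Theta$ be a taper of order $\alpha$. If $m\ge\alpha+\frac12$, then $\mathcal{DGW}_\Theta$ is valid for every sufficiently large $L$, and its spectral density satisfies*
$$
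f(z,\tau)\asymp\langle z\rangle^{-2\eta}\langle\tau\rangle^{-1-\alpha},
$$
*where $z$ is the norm of the spatial frequency. If $m<\alpha+\frac12$, it is valid for no $L$. The same statements hold with $\Theta(Lt)$ replaced by $\Theta(t)\mathcal M_{\alpha/2}(L|t|)$.*

The second version keeps the temporal support fixed. The radius can therefore shrink or grow by any prescribed factor within it.

We next consider the two existing families.

**Table 1.** The least admissible value of $m=\mu-(d+1)/2-\kappa$.

| Family | $0<\delta\le\frac12$ | $\frac12\le\delta\le1$ | $1<\delta<2$ | $\delta=2$ |
|---|---|---|---|---|
| $\mathcal{DGW}$ | $1$ | $\delta+\frac12$ | $\delta+\frac23$ | $\infty$ |
| $\mathcal{DGW}_{\rm Tap}$ | $1$ | $\delta+\frac12$ | $\frac53$ | $\frac53$ |

**Theorem 4.3.** *Fix $d$, $\kappa$, $\mu$ and $\delta$. For each family in Table 1, the following are equivalent:*

1. *the kernel is valid for some $\gamma>0$;*
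2. *the kernel is valid for all sufficiently large $\gamma$;*
3. *$m$ is at least the corresponding entry of Table 1.*

Condition (1.1) reads $m>2+\varsigma^*$. By comparison, the exact threshold at $\delta=1$ is $3/2$, and the threshold stays below $8/3$ for all $\delta<2$. It jumps at $\delta=1$ because the radius acquires an inflection point, which produces an Airy-type peak in the spectrum.

For $\delta>1$, tapering strictly lowers the threshold. At $\delta=2$ the untapered kernel is never valid, in parallel with the result of Kuttner (1944) for $(1-t^2)_+^\lambda$. The tapered kernel with $\delta=2$ appears in Theorem 4.1 of Faouzi et al. (2023). Its validity cannot be obtained from the product argument, but it does hold when $m\ge5/3$ and $\gamma$ is large.

A valid $\mathcal{DGW}$ kernel has $\delta<2$, so no tapering of it is mean square differentiable in time. Differentiability is gained by tapering the invalid kernel with $\delta=2$. By Theorem 4.2, a sufficiently short Wendland taper with $\mu_T\ge\kappa_T+2$ makes that kernel valid exactly when
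$$
\mu\ge d/2+2+\kappa+2\kappa_T .
$$
The resulting field has $k$ time derivatives for every integer $k<\kappa_T+\frac12$.

The last result compares these kernels with a model whose support does not move.

**Theorem 4.4.** *Let $d\le3$, let $\Theta$ have order $\alpha$, let $m\ge\alpha+\frac12$, and let $L$ be sufficiently large. Let $\mathcal D$ be bounded and contain a ball of diameter greater than one, and let $\mathcal T$ be a bounded interval of positive length. Then the separable kernel*
$$
K_{\rm sep}(r,t)=\Theta(Lt)\,\psi(t)^{\gamma-2\kappa-1}\varphi(r)
$$
*is valid. It is compatible with $\mathcal{DGW}_\Theta$ on $\mathcal D\times\mathcal T$ if and only if $m>\alpha+1+d/2$.*

The family (3.3) thus has three regimes. Below $m=\alpha+\frac12$, the motion is impossible. From there up to $m=\alpha+1+d/2$, it is possible, and one realization distinguishes it from $K_{\rm sep}$ with certainty. Above that value the measures are equivalent, so kriging with $K_{\rm sep}$ is asymptotically efficient along dense sequences of sites (Stein, 1999, Chapter 4).

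## 5 Conclusion

Motion of a Wendland support costs half a unit of the shape parameter, and each unit of temporal smoothness costs one more. The radius in (3.2) attains this bound for $\frac12\le\delta\le1$. Smooth radii with nonvanishing curvature attain it for every temporal smoothness.

We have not determined the smallest admissible $\gamma$ in Theorem 4.3 or the smallest $L$ in Theorem 4.2. The earlier sufficient conditions remain useful because they give an explicit $\gamma$. Finding these smallest values is the main step left before the enlarged families can be used routinely.

## Appendix A: Background material

**Oscillatory integrals** (Stein, 1993, Chapter VIII, §1). Let $\phi$ be real and smooth, and let $k\ge2$. If $|\phi^{(k)}|\ge\lambda$ on an interval $J$, van der Corput's lemma gives
$$
\Bigl|\int_J e^{i\phi}A\Bigr|\le C_k\lambda^{-1/k}\Bigl(\sup_J|A|+\int_J|A'|\Bigr). \tag{A.1}
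$$
Suppose that $A\in C_c^\infty$, that $t_*$ is the only stationary point of $\phi$ in the support of $A$, and that $\phi''(t_*)=0\ne\phi'''(t_*)$. Then, with $c>0$,
$$
\int e^{iz\phi}A=c\,A(t_*)\,e^{iz\phi(t_*)}z^{-1/3}+O(z^{-2/3}),\qquad z\to\infty. \tag{A.2}
$$

**Stable densities** (Zolotarev, 1986, Chapter 2). The density $q$ with characteristic function $e^{-|t|^\delta}$, $0<\delta\le2$, satisfies
$$
q(\tau)\le C\langle\tau\rangle^{-1-\delta},\qquad |q''(\tau)|\le C\langle\tau\rangle^{-3}. \tag{A.3}
$$
For $\delta<2$, also $q(\tau)\ge c\langle\tau\rangle^{-1-\delta}$.

**Equivalence of Gaussian measures** (Ibragimov and Rozanov, 1978, Chapter III). Two Gaussian measures are equivalent or orthogonal. If centered measures $P_0$ and $P_1$ are equivalent, the difference of their covariance forms is represented by a Hilbert–Schmidt operator on the closed linear span of the field in $L^2(P_0)$. Two sequences of independent centered normal variables, with positive variances $v_{0j}$ and $v_{1j}$, have equivalent laws when $\sum_j(v_{1j}/v_{0j}-1)^2<\infty$.

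## Appendix B: Technical results

For a continuous integrable function $u$ on $\mathbb R$ and $\nu>0$, put
$$
[u]_\nu=\sup_\tau\langle\tau\rangle^{1+\nu}|\widehat u(\tau)|.
$$
Splitting the convolution at $|s|=|\tau|/2$ gives $[uv]_\nu\le C[u]_\nu[v]_\nu$. For a function of a positive variable $y$, we write $D=y\,d/dy$.

### B.1 Technical lemmas

**Lemma B.1.** *Let $m\ge0$, and let $H(z)$ be a suitable positive multiple of $z^{2\eta}\widehat\varphi(z)$, where the transform is taken in $\mathbb R^d$. Then*
$$
H(z)=S(z)+\operatorname{Re}\{e^{iz}T(z)\},\qquad z>0,
$$
*where $S$ and $T$ are smooth, $S$ is real, $S(\infty)=1$, and $T=0$ on $(0,1]$. Up to any prescribed number of derivatives, and with a constant $c_1\ne0$,*
$$
|S|\le C\min(1,z^{2\eta}),\qquad |D^jS|\le C\min(z^{-2},z^{2\eta})\quad(j\ge1),
$$
$$
|D^j(T-c_1z^{-m})|\le Cz^{-m-1}\quad(j\ge0,\ z\ge1).
$$
*If $m>0$, then $H(z)\asymp\min(1,z^{2\eta})$.*

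*Proof.* The transform $\widehat\varphi(z)$ is a positive multiple of the entire function
$$
{}_1F_2\bigl(\eta;\ \eta+\tfrac\mu2,\ \eta+\tfrac{\mu+1}2;\ -z^2/4\bigr)
$$
(Bevilacqua et al., 2019, Theorem 1). The complete asymptotic expansion of this function (Olver et al., 2010, §16.11) gives, for every $N$,
$$
H(z)=P_0(z^{-2})+\tfrac12z^{-m}\{e^{iz}P_1(1/z)+e^{-iz}\overline{P_1}(1/z)\}+O(|z|^{-N}),
$$
uniformly for $\operatorname{Re}z\ge1$ and $|\operatorname{Im}z|\le1$. Here $P_0$ and $P_1$ are polynomials with $P_0(0)=1$ and $P_1(0)=c_1\ne0$. By Cauchy's estimates, the derivatives of the remainder are also $O(z^{-N})$ on the real axis. Take $N$ large, let $T$ be $z^{-m}P_1(1/z)$ smoothly cut off so as to vanish for $z\le1$, and define $S$ by subtraction.

It remains to show that $\widehat\varphi>0$ when $m>0$. The beta integral gives
$$
\varphi(r)=c\int_0^1\mathcal{GW}(r/s;1,\eta,\kappa)\,s^{\eta+2\kappa}(1-s)^{m-1}\,ds.
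$$
The transform of $\mathcal{GW}(\cdot;1,\eta,\kappa)$ is nonnegative, analytic and positive at zero. Its zeros are isolated, so the transform of the mixture is positive. ∎

The next lemma says that a widely spread density is almost unchanged by convolution. Its proof uses the splitting familiar from the taper condition of Furrer, Genton and Nychka (2006).

**Lemma B.2.** *Let $p$ be an even probability density, let $L\ge1$, and write $R=L+|\tau|$. Let $u$ be real and even, with $u(0)=1$ and $[u]_\nu\le M$.*

1. *If $p\asymp L^\nu R^{-1-\nu}$ and $|p'|\le CL^\nu R^{-2-\nu}$, then $|p*\widehat u-p|\le CML^{-\varepsilon}p$, where $\varepsilon=\min(\nu,1)/2$.*
2. *If $\nu<2$, $p\le CR^{-1}$ and $|p''|\le CR^{-3}$, then $|p*\widehat u-p|\le CMR^{-1-\nu}$.*

*The constants depend only on $\nu$ and on the constants in the hypotheses.*

*Proof.* Since $\int\widehat u=1$, the difference equals $\int\{p(\tau-s)-p(\tau)\}\widehat u(s)\,ds$. In both cases $p\le C/R$, so the region $|s|>R/2$ contributes at most
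$$
CM\{R^{-1-\nu}+p(\tau)R^{-\nu}\}\le CMR^{-1-\nu}.
$$
In case 1, this is at most $CML^{-\nu}p(\tau)$.

For $|s|\le R/2$ we have $L+|\tau-s|\ge R/2$. In case 1, the mean value theorem bounds the contribution of this region by
$$
CM\,p(\tau)R^{-1}\int_{|s|\le R}\langle s\rangle^{-\nu}ds\le CM\,p(\tau)R^{-\varepsilon}.
$$
In case 2, the linear Taylor term integrates to zero because $\widehat u$ is even. The remainder is at most $CMR^{-3}R^{2-\nu}$. ∎

**Lemma B.3.** *Let $p_g$ be the spectral density of $(1+|t|^\delta)^{-g}$, and put $L=g^{1/\delta}$ and $R=L+|\tau|$. Uniformly for large $g$,*
$$
p_g\le CR^{-1},\qquad |p_g''|\le CR^{-3},\qquad p_g\le Cg|\tau|^{-1-\delta},\qquad \int_{-L}^Lp_g\ge c .
$$
*If $\delta<2$, then also $p_g\ge c\,gR^{-1-\delta}$.*

*Proof.* Let $V$ have the gamma law with shape $g$ and unit scale. Then $p_g(\tau)=\mathbb E\{V^{-1/\delta}q(V^{-1/\delta}\tau)\}$. For $j=0,2$, (A.3) gives
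$$
|p_g^{(j)}(\tau)|\le C\min\bigl(|\tau|^{-1-j},\ \mathbb EV^{-(1+j)/\delta}\bigr).
$$
Since $\mathbb EV^{-s}=\Gamma(g-s)/\Gamma(g)\sim g^{-s}$, the first two bounds follow. The third follows from (A.3) and $\mathbb EV=g$. For the lower bounds, restrict the expectation to $g/2\le V\le2g$, an event whose probability tends to one. ∎

**Lemma B.4.** *Let $\widehat b$ satisfy the bounds (2.1). Suppose that $|\widehat w(s)|\le M\Lambda^{-1}\langle s/\Lambda\rangle^{-3-\alpha}$ for some $\Lambda\ge1$. Then*
$$
|\widehat b*\widehat w(\tau)-w(0)\widehat b(\tau)|\le CM\Lambda^\alpha\langle\tau/\Lambda\rangle^{-1}\,\widehat b(\tau).
$$

*Proof.* For $|\tau|\le\Lambda$, use $|\widehat b*\widehat w|\le CM/\Lambda$, $|w(0)|\le CM$ and $\widehat b(\tau)\ge c\Lambda^{-1-\alpha}$.

For $|\tau|>\Lambda$, write the difference as $\int\{\widehat b(\tau-s)-\widehat b(\tau)\}\widehat w(s)\,ds$. The region $|s|\le|\tau|/2$ contributes at most $CM\Lambda|\tau|^{-2-\alpha}$. Its complement contributes at most
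$$
CM\Lambda^{-1}(\Lambda/|\tau|)^{3+\alpha}+CM\,\widehat b(\tau)(\Lambda/|\tau|)^{2+\alpha}.
$$
Each of these terms obeys the stated bound. ∎

### B.2 Technical results on space-time spectral densities

For a kernel (3.1) with $m\ge0$, define
$$
b(t)=a(t)\psi(t)^{-2\kappa-1},\qquad G_z(t)=b(t)H(z\psi(t)),
$$
both equal to zero where $a=0$. The following reduction is known; see Gneiting (2002b) and Zastavnyi and Porcu (2011).

**Lemma B.5.** *The kernel $K$ is valid if and only if $G_z$ is positive definite on $\mathbb R$ for every $z>0$.*

*Proof.* Fix finitely many times $t_j$. The matrix function $x\mapsto[K(\|x\|,t_j-t_l)]$ is continuous and compactly supported. By Cramér's theorem, it is a matrix covariance exactly when its Fourier transform is positive semidefinite everywhere. At a frequency of norm $z>0$, that transform is $c\,z^{-2\eta}[G_z(t_j-t_l)]$. ∎

When $m>0$ and $K$ is compactly supported, the same computation gives its space-time transform as
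$$
f(z,\tau)=\widehat\varphi(z)\,\widehat G_z(\tau)/H(z). \tag{B.1}
$$

**Lemma B.6.** *Let $m>0$ and $k\in\{2,3\}$. Let $\psi$ be smooth and positive on a compact interval $J$, with $\psi^{(k)}\ne0$ there. Let $\chi\in C_c^\infty(\mathbb R)$ be supported in $J$, and put $w_z=\chi\operatorname{Re}\{e^{iz\psi}T(z\psi)\}/H(z)$. For any fixed $N$,*
$$
|\widehat w_z(\tau)|\le C\langle z\rangle^{-m-1/k}\bigl\langle\tau/\langle z\rangle\bigr\rangle^{-N}. \tag{B.2}
$$
*Consequently, $\sup_{z>0}[\chi H(z\psi)/H(z)]_\nu<\infty$ whenever $m\ge\nu+1-1/k$.*

*Proof.* The function $w_z$ vanishes unless $z\ge1/\max_J\psi$. For such $z$, the amplitude $\chi T(z\psi)/H(z)$ and its $t$-derivatives are $O(z^{-m})$. Apply (A.1) to the phases $\pm z\psi(t)-\tau t$ when $|\tau|\le C_0z$, with $C_0$ large, and integrate by parts when $|\tau|>C_0z$. This proves (B.2), and hence $[w_z]_\nu\le C\langle z\rangle^{\nu+1-1/k-m}$. The remaining term $\chi S(z\psi)/H(z)$ has derivatives bounded uniformly in $z$, by Lemma B.1. ∎

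Now take the radius $\psi(t)=(1+|t|^\delta)^{-1}$. For $t>0$,
$$
t\psi'=-\delta t^\delta\psi^2,\qquad t^2\psi''=\delta t^\delta\psi^3\{(\delta+1)t^\delta-(\delta-1)\}. \tag{B.3}
$$
If $\delta>1$, then $\psi''$ has exactly one positive zero $t_*$. This zero is simple and lies in $(0,1)$. Let $\zeta$ be a smooth even cutoff that equals one near $\pm t_*$. We take it supported in two small closed intervals inside $\{0<|t|<1\}$ on which $\psi'''\ne0$. If $\delta\le1$, put $\zeta=0$. Finally, set
$$
g_0=m+2/\delta,\qquad U_z=\psi^{g_0}H(z\psi)/H(z).
$$

**Proposition B.7.** *Let $0<\nu\le\delta\le2$.*

1. *If $m\ge\max(1,\nu+\frac12)$, then $\sup_{z>0}[(1-\zeta)U_z]_\nu<\infty$.*
2. *If $m\ge\nu+\frac23$, then $\sup_{z>0}[\zeta U_z]_\nu<\infty$.*

*Proof.* Part 2 is Lemma B.6 with $k=3$. In part 1 we may assume $|\tau|\ge1$, since $|U_z|\le C\psi^{g_0}$ and this bound is integrable. When $\delta\le\frac12$, it suffices to treat $\nu=\delta$. All constants below are independent of $z$.

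*Step 1: decomposition.* Fix an even $\chi_0\in C_c^\infty$ equal to one near zero. For $t>0$, write
$$
(1-\zeta)U_z-\chi_0=v+\operatorname{Re}\{z^{-m}A\,(e^{iz\psi}-e^{iz})\},
$$
where
$$
A=\frac{(1-\zeta)\psi^{g_0}z^mT(z\psi)}{H(z)},\qquad
v=\frac{(1-\zeta)\psi^{g_0}\,[S(z\psi)+\operatorname{Re}\{e^{iz}T(z\psi)\}]}{H(z)}-\chi_0 .
$$
By evenness, it is enough to bound the transforms of these terms over $t>0$, for both signs of $\tau$.

We have $|D^j\log\psi|\le C\min(1,t^\delta)$ for $j\ge1$, and $v(0+)=0$. Lemma B.1 therefore gives, for $0\le j\le4$,
$$
|D^jv|\le Ct^\delta,\qquad |D^jA|\le C\langle t\rangle^{-2},\qquad |DA|\le Ct^\delta .
$$
Moreover, $A=0$ unless $z\ge1$, which we assume in all terms involving $A$.

Take a smooth partition of unity $\sum_\ell\vartheta(t/\ell)=1$ on $t>0$, where $\ell$ runs over the integer powers of two and $\vartheta$ is supported in $[\frac12,2]$. Call a piece at scale $\ell$ *tame* if its transform is at most $C\ell^{1+\delta}\min(1,|\ell\tau|^{-4})$ in modulus. Since $1+\delta<4$, the tame pieces contribute $O(|\tau|^{-1-\delta})$ in total.

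*Step 2: pieces without rapid oscillation.* A piece is tame if its derivatives $D^j$, $0\le j\le4$, are $O(\ell^\delta)$. This covers all pieces of $v$.

If $z\ell^\delta\le1$, then $|D^j(e^{iz\psi}-e^{iz})|\le Cz\ell^\delta$ at scale $\ell$. Since $m\ge1$, the piece of $z^{-m}A(e^{iz\psi}-e^{iz})$ is tame. If $z\ell^\delta>1$, then $z^{-m}\le\ell^\delta$, so the piece of $z^{-m}Ae^{iz}$ is tame. It remains to sum
$$
E_\ell=z^{-m}\ell\int\vartheta(s)A(\ell s)\,e^{i\{z\psi(\ell s)-\ell\tau s\}}\,ds,\qquad z\ell^\delta>1.
$$

*Step 3: pieces without a stationary point.* Put $\lambda=z\min(\ell^\delta,\ell^{-\delta})$. On $[\frac12,2]$, the first derivative of $s\mapsto z\psi(\ell s)$ has modulus comparable to $\lambda$, and the higher derivatives are $O(\lambda)$. For a large constant $C_0$, call $\ell$ *resonant* if
$$
\lambda/C_0\le|\ell\tau|\le C_0\lambda .
$$
For the other scales, the derivative of the phase has modulus at least $c\max(\lambda,|\ell\tau|)$. Four integrations by parts, together with $z^{-m}\le\ell^\delta$, show that these pieces are tame.

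*Step 4: resonant pieces.* Suppose first that $\delta\ne1$ or $\ell>1$. By (B.3), the second derivative of the phase has modulus at least $c\lambda$ on the support of the amplitude. Apply (A.1) on at most two intervals to obtain
$$
|\tau|^{1+\nu}|E_\ell|\le Cz^{-m}\ell^{-\nu}\lambda^{\nu+1/2}. \tag{B.4}
$$
For $\ell>1$, the right side is at most $C\ell^{-\nu}$, which is summable. For $\ell\le1$ there are three cases.

- If $\delta>\frac12$ and $\delta\ne1$, the right side of (B.4) equals $Cz^{\nu+1/2-m}\ell^{\delta(\nu+1/2)-\nu}$. The exponent of $\ell$ is positive, so the sum is bounded.
- If $\nu=\delta\le\frac12$, it equals $Cz^{1-m}\lambda^{\delta-1/2}\le C$, because $\lambda>1$. Resonance means $\ell^{\delta-1}\asymp|\tau|/z$, which holds for a bounded number of scales.
- If $\delta=1$, resonance means $|\tau|\asymp z$, a condition independent of $\ell$. Combine the pieces with $1/z<\ell\le1$ into one integral over $(0,2]$. Its amplitude has supremum and total variation $O(z^{-m})$, and $\psi''\ge c$ on this interval. By (A.1), the integral is $O(z^{-m-1/2})=O(|\tau|^{-1-\nu})$.

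This proves part 1. ∎

## Appendix C: Proofs of the validity and compatibility theorems

### Proof of Theorem 4.1: necessity

The idea is that a moving edge makes one random variable correlated with many nearly orthogonal ones. Bessel's inequality then limits the size of those correlations.

Let $K$ be valid with moving support. Its spatial margin is $\varphi$, so $m\ge0$. Fix an integer $n\ge1$ and put
$$
\Omega(h)=\int\min(1,|h\tau|^{2n})\,dF(\tau).
$$
We shall prove that
$$
\Omega(h)\ge c\,h^{m-1/2}\quad\text{along a sequence } h\to0. \tag{C.1}
$$
This gives both necessity statements. If the temporal smoothness is at least $\alpha$, take $2n>\alpha$; then $\Omega(h)=O(h^\alpha)$, so $m\ge\alpha+\frac12$. If there are $k$ time derivatives, take $n=k+1$; dominated convergence gives $\Omega(h)=o(h^{2k})$, so $m>2k+\frac12$.

Throughout, $\Delta_h$ is the forward difference in $t$.

*Step 1: regularity near lag zero.* Let $u(t)=(K(0,t),K(\frac12,t))$. By Bochner's theorem, each component is the transform of a real symmetric measure whose variation is dominated by $F$. Let $u_h$ be obtained by restricting these measures to $|\tau|\le1/h$. Hölder's inequality gives
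$$
|u-u_h|\le2\Omega(h),\qquad |u_h^{(j)}|\le2h^{-j}\Omega(h)^{j/(2n)}\quad(1\le j\le2n).
$$
Near zero, $a=u_1$ and $\psi=1/\{2\varphi^{-1}(u_2/u_1)\}$. Thus there are a closed disc $\mathcal B$ centered at $u(0)$ and smooth functions $\tilde b,\tilde\psi$ on $\mathcal B$, with $\frac12\le\tilde\psi\le2$, such that $b=\tilde b\circ u$ and $\psi=\tilde\psi\circ u$ on some interval $[-2t_0,2t_0]$. We choose $t_0$ so that $u$ maps this interval into the interior of $\mathcal B$.

Let $\Psi\in C^{2n}(\mathcal B)$ and let $h$ be small. The chain rule gives $|(\Psi\circ u_h)^{(2n)}|\le C\|\Psi\|_{C^{2n}}h^{-2n}\Omega(h)$. Also $|\Psi\circ u-\Psi\circ u_h|\le C\|\Psi\|_{C^1}\Omega(h)$. Hence
$$
|\Delta_h^{2n}(\Psi\circ u)(t)|\le C\|\Psi\|_{C^{2n}}\,\Omega(h),\qquad|t|\le t_0. \tag{C.2}
$$

*Step 2: an auxiliary field.* Fix a nonzero, nonnegative $w\in C_c^\infty(1,2)$. For large $Z$, put
$$
\Phi(x,\rho)=\int w(y)e^{-iZxy}H(Zy\rho)\,dy,\qquad Q(x,t)=b(t)\Phi(x,\psi(t)).
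$$
By Lemma B.5, $Q$ is a mixture of the positive definite functions $e^{-iZxy}G_{Zy}(t)$. It is therefore the covariance of a centered complex stationary field $Y$ on $\mathbb R^2$.

Insert the decomposition of $H$ from Lemma B.1. The three resulting terms have phases $-Zxy$ and $Z(\pm\rho-x)y$. For $|x|\le\frac14$ and $\frac12\le\rho\le2$, we have $|\pm\rho-x|\ge\frac14$. Integration by parts in $y$ then gives
$$
|\partial_\rho^j\Phi(x,\rho)|\le C\langle Zx\rangle^{-2},\qquad 0\le j\le2n.
$$
Applying (C.2) with $\Psi=\tilde b\,\Phi(x,\tilde\psi)$, we obtain
$$
|\Delta_h^{2n}Q(x,t)|\le C\,\Omega(h)\langle Zx\rangle^{-2},\qquad |x|\le\tfrac14,\quad |t|\le t_0. \tag{C.3}
$$

When $x$ and $\rho$ lie in a fixed compact subset of $(0,\infty)$, the phases other than $Z(\rho-x)y$ contribute $O(Z^{-m-1})$. Uniformly on that set,
$$
\Phi(x,\rho)=Z^{-m}\bigl\{\rho^{-m}W(Z(\rho-x))+O(1/Z)\bigr\}, \tag{C.4}
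$$
where $W(s)=\frac{c_1}2\int w(y)y^{-m}e^{isy}\,dy$. Note that $W(0)\ne0$ and that $W(s)\to0$ as $s\to\infty$.

*Step 3: points on the moving edge.* Choose an interval $I=[t_-,t_+]$ on which $a\ne0$ and such that $\psi(t_-)\ne\psi(t_+)$. By bisection, we may assume that $|I|\le t_0/2$ and that $\psi$ varies by at most $\frac14$ on $I$. By evenness, we may assume that $\psi(t_-)<\psi(t_+)$. Choose $s_0\ge1$ such that
$$
4^n\max_I|b\psi^{-m}|\,\sup_{s\ge s_0}|W(s)|\le\tfrac12\min_I|b\psi^{-m}|\,|W(0)| .
$$
Put $N=\lfloor Z\{\psi(t_+)-\psi(t_-)\}/(2s_0)\rfloor$ and $h=2|I|/N$, so that $N\asymp Z\asymp1/h$. For $0\le j\le N$, define
$$
x_j=\psi(t_-)+js_0/Z,\qquad \theta_j=\max\{t\in I:\psi(t)\le x_j\}.
$$
The times $\theta_j$ increase, $\psi(\theta_j)=x_j$, and $\psi\ge x_j$ on $[\theta_j,t_+]$. Since $x_N$ does not exceed the midpoint of $\psi(t_-)$ and $\psi(t_+)$, the time $\theta_N$ stays a fixed distance below $t_+$.

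The set $\mathcal J=\{j<N:\theta_{j+1}-\theta_j\le h\}$ has at least $N/2$ elements. Let $Z$ be large, $j\in\mathcal J$ and $1\le l\le2n$. Then $\theta_j+lh\in[\theta_{j+1},t_+]$, so
$$
Z\{\psi(\theta_j+lh)-x_j\}\ge s_0.
$$
By (C.4) and the choice of $s_0$, the term at $\theta_j$ dominates the finite difference. Therefore
$$
|\Delta_h^{2n}Q(x_j,\theta_j)|\ge cZ^{-m},\qquad j\in\mathcal J. \tag{C.5}
$$

*Step 4: Bessel's inequality.* Let $X=\Delta_h^nY(0,-nh)$ and $X_j=\Delta_h^nY(x_j,\theta_j)$. Then
$$
\mathbb EX_j\overline X=(-1)^n\Delta_h^{2n}Q(x_j,\theta_j),\qquad
\mathbb EX_j\overline{X_l}=(-1)^n\Delta_h^{2n}Q(x_j-x_l,\theta_j-\theta_l-nh).
$$
By (C.3), $|\mathbb EX_j\overline{X_l}|\le C\Omega(h)\langle j-l\rangle^{-2}$ and $\mathbb E|X|^2\le C\Omega(h)$. The covariance matrix $\Sigma$ of $(X_j)_{j\in\mathcal J}$ thus has operator norm at most $C\Omega(h)$. Applying the Cauchy–Schwarz inequality to $X$ and $\sum_j\overline{(\mathbb EX_j\overline X)}\,X_j$, and using (C.5), we get
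$$
cZ^{1-2m}\le\sum_{j\in\mathcal J}|\mathbb EX_j\overline X|^2\le\|\Sigma\|\,\mathbb E|X|^2\le C\,\Omega(h)^2 .
$$
This is (C.1). ∎

### Proof of Theorem 4.2, and of sufficiency in Theorem 4.1

Let $\chi$ be a smooth even cutoff equal to one on $[-1,1]$, supported in a compact interval where $\psi>0$ and $\psi''\ne0$. In both versions of the model, the temporal margin satisfies $[a]_\alpha<\infty$. By the necessity just proved, validity forces $m\ge\alpha+\frac12$.

Assume now that $m\ge\alpha+\frac12$, and put
$$
u_z=\chi\,\psi^{\gamma-2\kappa-1}H(z\psi)/H(z).
$$
Then $u_z(0)=1$, and Lemma B.6 with $k=2$ gives $\sup_z[u_z]_\alpha<\infty$. The spectral density $p$ of $\Theta(Lt)$ satisfies the hypotheses of Lemma B.2(1) with $\nu=\alpha$, uniformly in $L$. Hence, for large $L$ and all $z>0$,
$$
\tfrac12p\le p*\widehat u_z\le\tfrac32p . \tag{C.6}
$$
Since $p*\widehat u_z=\widehat G_z/H(z)$, Lemma B.5 gives validity. Equation (B.1) and Lemma B.1 give the bounds on $f$.

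The spectral density of $\mathcal M_{\alpha/2}(L|t|)$ is $cL^\alpha(L^2+\tau^2)^{-(1+\alpha)/2}$, so (C.6) also holds for this choice of $p$. Convolving (C.6) with $\widehat\Theta$ proves the second version.

The kernels so obtained have temporal smoothness at least $\alpha$, which proves sufficiency in Theorem 4.1(2). For Theorem 4.1(1), take $\alpha=m-\frac12>2k$. ∎

### Proof of Theorem 4.3

The function $\psi^g$ is positive definite for every $g>0$, so validity is preserved when $\gamma$ increases. Statements 1 and 2 are therefore equivalent. We may write $\gamma=g+g_0+2\kappa+1$ with $g$ large, and then
$$
G_z=H(z)\,B\,U_z,
$$
where $B=\psi^g$ for $\mathcal{DGW}$ and $B=\Theta_0\psi^g$ for $\mathcal{DGW}_{\rm Tap}$. We use $p_g$, $L$ and $R$ as in Lemma B.3.

*Sufficiency for $\mathcal{DGW}$.* Let $\delta<2$, and let $m$ satisfy the bound in Table 1. Proposition B.7 gives $\sup_z[U_z]_\delta<\infty$. By Lemmas B.2(2) and B.3,
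$$
p_g*\widehat U_z\ge(cg-C)R^{-1-\delta},
$$
with constants independent of $z$ and $g$. This is positive for large $g$, and Lemma B.5 gives validity. Multiplication by $\Theta_0$ then settles the tapered family for $\delta\le1$.

*Sufficiency for $\mathcal{DGW}_{\rm Tap}$ when $1<\delta\le2$.* Let $m\ge\frac53$, and put $\nu=\min(\delta,\frac76)$. Then $\nu>1$ and $m\ge\nu+\frac12$. Write
$$
BU_z=B+B\{(1-\zeta)U_z-1\}+B\zeta U_z .
$$
Since $\widehat\Theta_0\asymp\langle\tau\rangle^{-2}$ and $\int_{-L}^Lp_g\ge c$, the transform of the first term is at least $cR^{-2}$.

By Proposition B.7(1) and Lemma B.2(2), the transform of $\psi^g\{(1-\zeta)U_z-1\}$ has modulus at most $CR^{-1-\nu}\le CL^{1-\nu}R^{-2}$. Splitting at $|s|=R/2$ shows that
$$
\int(L+|\tau-s|)^{-2}\langle s\rangle^{-2}\,ds\le CR^{-2}.
$$
So the transform of the second term is also bounded by $CL^{1-\nu}R^{-2}$.

For the third term, take a smooth $\tilde\zeta$, compactly supported in $\{0<|t|<1\}$ and equal to one on the support of $\zeta$. Two integrations by parts give $[\tilde\zeta B]_1\le Cg^2e^{-cg}$. Proposition B.7(2) gives $[\zeta U_z]_1\le C$. Since $\langle\tau\rangle^{-2}\le L^2R^{-2}$, the three estimates combine to give
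$$
\widehat{BU_z}\ge\bigl(c-CL^{1-\nu}-CL^2g^2e^{-cg}\bigr)R^{-2}.
$$
This is positive for large $g$, uniformly in $z$.

*Necessity: temporal smoothness.* Suppose that the kernel is valid. From now on, let $\nu=\delta$ for $\mathcal{DGW}$ and $\nu=\min(\delta,1)$ for $\mathcal{DGW}_{\rm Tap}$. Lemma B.3 shows that the temporal margin satisfies $[a]_\nu<\infty$. Theorem 4.1 then gives
$$
m\ge\nu+\tfrac12. \tag{C.7}
$$
For $\mathcal{DGW}$ with $\delta=2$, the margin is infinitely differentiable, so $F$ has moments of all orders. Theorem 4.1 excludes every finite $m$ in this case.

*Necessity: the cusp at zero.* Let $\delta<1$. For either family and for fixed $z$, as $t\to0$,
$$
G_z(t)=H(z)-|t|^\delta\{(\gamma-2\kappa-1)H(z)+zH'(z)\}+o(|t|^\delta).
$$
A positive definite function is maximal at zero, so the expression in braces is nonnegative for all $z$. By Lemma B.1, it equals $z^{1-m}\operatorname{Re}(ic_1e^{iz})+O(1)$ as $z\to\infty$. This forces $m\ge1$.

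*Necessity: the inflection point.* Let $\delta>1$. By (C.7), Proposition B.7(1) applies. Since $[B]_\nu<\infty$, we obtain $\sup_z[B(1-\zeta)U_z]_\nu<\infty$. Put $v_*=-\psi'(t_*)>0$. At $\tau=v_*z$, the transform of $B(1-\zeta)U_z$ is thus $O(z^{-1-\nu})$.

The transform of $B\zeta U_z$ at the same frequency is
$$
\frac1{\pi H(z)}\int_0^\infty B\zeta\psi^{g_0}\,[S(z\psi)+\operatorname{Re}\{e^{iz\psi}T(z\psi)\}]\cos(v_*zt)\,dt .
$$
The term containing $S$ and the term with phase $z(\psi-v_*t)$ have no stationary point, and are $O(z^{-m-1})$. The remaining phase is $z\phi$, where $\phi(t)=\psi(t)+v_*t$. On the part of the support of $\zeta$ in $t>0$, its only stationary point is $t_*$, and $\phi''(t_*)=0\ne\phi'''(t_*)$.

Use $T(z\psi)=c_1(z\psi)^{-m}+O(z^{-m-1})$, $H(z)\to1$ and (A.2). With $c>0$, this gives
$$
\widehat{BU_z}(v_*z)=c\,z^{-m-1/3}\bigl\{\cos(z\phi(t_*)+\arg c_1)+o(1)\bigr\}+O(z^{-1-\nu}).
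$$
Since $\phi(t_*)>0$, the cosine equals $-1$ along a sequence $z\to\infty$. The left side is nonnegative, so $m\ge\nu+\frac23$.

Together, these bounds give every entry of Table 1. ∎

### Proof of Theorem 4.4

Here $b(t)=\Theta(Lt)\psi(t)^{\gamma-2\kappa-1}$ and $K_{\rm sep}=b\,\varphi$. Let $\chi$ be as in the proof of Theorem 4.2. Lemma B.2(1), applied to $\chi\psi^{\gamma-2\kappa-1}$, gives $\widehat b\asymp\langle\tau\rangle^{-1-\alpha}$ for large $L$. The derivative bound in (2.1) also holds for $\widehat b$, because convolution with a Schwartz function preserves it. Thus $K_{\rm sep}$ is valid, with spectral density
$$
f_0=\widehat\varphi(z)\widehat b(\tau)\asymp\langle z\rangle^{-2\eta}\langle\tau\rangle^{-1-\alpha}.
$$
Write $K=\mathcal{DGW}_\Theta$, and let $f_1>0$ be its spectral density.

*Sufficiency.* On $[-1,1]$,
$$
H(z\psi)/H(z)-1=\tilde w_z+w_z-w_z(0),
$$
where $\tilde w_z=\chi\{S(z\psi)-S(z)\}/H(z)$ and $w_z$ is as in Lemma B.6. By Lemma B.1, we may apply Lemma B.4 to $\tilde w_z$ with $\Lambda=1$ and $M=C\langle z\rangle^{-2}$. By (B.2), we may apply it to $w_z$ with $\Lambda=\langle z\rangle$ and $M=C\langle z\rangle^{1/2-m}$. Equation (B.1) now gives
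$$
\Bigl|\frac{f_1}{f_0}-1\Bigr|\le C\langle z\rangle^{-2}\langle\tau\rangle^{-1}+C\langle z\rangle^{\alpha+1/2-m}\bigl\langle\tau/\langle z\rangle\bigr\rangle^{-1}. \tag{C.8}
$$
The bound extends to $z=0$ by continuity.

Both kernels are compactly supported. Periodizing them with a large period $P$ in every coordinate therefore leaves the laws on $\mathcal D\times\mathcal T$ unchanged. The periodic fields have independent sine and cosine coefficients, with variances proportional to $f_0$ and $f_1$ on the lattice $(2\pi/P)\mathbb Z^{d+1}$.

Summing the square of (C.8) over the temporal frequencies gives
$$
O\bigl(\langle z\rangle^{-4}+\langle z\rangle^{2\alpha+2-2m}\bigr).
$$
This is summable over the spatial frequencies when $d\le3$ and $m>\alpha+1+d/2$. The coefficient laws are then equivalent, and so are the laws of the fields.

*Necessity.* Suppose that the kernels are compatible, and let $X$ denote the field. Choose a small $t_0\in(0,1/L)$ with $b(t_0)\ne0$, and a point $y_0=(x_0,t_0)$ with $\|x_0\|=\psi(t_0)$. Since $\psi$ is even and $\psi''\neq0$, we have $\psi'(t_0)\ne0$ and $\psi(t_0)\ne1$. In particular, $K_{\rm sep}$ is smooth near $y_0$.

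For $t_0$ small enough, there is a nonzero real $\chi_1\in C_c^\infty$, with arbitrarily small support, such that $\chi_1$ and $\chi_2=\chi_1(\cdot-y_0)$ are both supported in $\mathcal D\times\mathcal T$. For $\omega\in\mathbb R^{d+1}$ and $j=1,2$, put
$$
X_{j,\omega}=f_0(\omega)^{-1/2}\int\chi_j(y)e^{-i\omega\cdot y}X(y)\,dy .
$$
We work in the complex closed linear span of the field under $K_{\rm sep}$. The bounds on $f_0$ give $f_0(\omega')/f_0(\omega)\le C\langle\omega-\omega'\rangle^{s}$, where $s=2\eta+1+\alpha$. Since $\widehat\chi_j$ decays rapidly, the spectral representation and Young's convolution inequality yield
$$
\|X_{j,\omega}\|\le C,\qquad\int|(X_{j,\omega},V)|^2\,d\omega\le C\|V\|^2
$$
for every $V$ in the span.

Let $\mathcal A$ be the self-adjoint Hilbert–Schmidt operator representing the difference of the covariance forms. Apply the last inequality to the images under $\mathcal A$ of an orthonormal basis, and sum. This gives $\int\|\mathcal AX_{2,\omega}\|^2\,d\omega<\infty$.

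Put $\Xi(y)=\int\chi_2(y+y')\chi_1(y')\,dy'$. This function is smooth, supported near $y_0$, and positive at $y_0$. The inner product $(\mathcal AX_{2,\omega},X_{1,\omega})$ is a constant multiple of the transform of $\Xi\,(K-K_{\rm sep})$ divided by $f_0(\omega)$. Since $\Xi K_{\rm sep}$ is smooth and compactly supported, it follows that
$$
\int|\widehat{\Xi K}(\omega)|^2f_0(\omega)^{-2}\,d\omega<\infty. \tag{C.9}
$$

By Section 2.2,
$$
\Xi K=A(x,t)\,(\psi(t)-\|x\|)_+^{\mu+\kappa},
$$
with $A\in C_c^\infty$ and $A(y_0)\ne0$. The transform of this function decays rapidly outside any conic neighborhood of the normals to the surface $\|x\|=\psi(t)$ over the support of $A$ (Hörmander, 1990, §§8.1–8.2). These normals have nonzero spatial and temporal components. On a sufficiently small such neighborhood we therefore have $1/f_0\asymp\langle\omega\rangle^s$. Hence (C.9) places $\Xi K$ in the $L^2$ Sobolev space of order $s$.

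Take $\rho=\psi(t)-\|x\|$ as a local coordinate. The function $\rho_+^{\mu+\kappa}$ belongs locally to that Sobolev space only if $s<\mu+\kappa+\frac12$. Thus $2\eta+1+\alpha<\mu+\kappa+\frac12$, which is $m>\alpha+1+d/2$. ∎
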